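\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{A Sufficient Statistics Characterization of the Models that Admit Data Thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data thinning splits one observation into independent folds, without knowledge of the parameter and without loss of information. The known thinnings come from exponential families, from families with a truncation parameter, and from sample splitting. Dharamshi et al.\ have stated the belief, based on the Darmois--Koopman--Pitman theorem, that such examples represent the full range of the method. That theorem cannot decide the matter. It needs regular folds and a regular map recombining them, and a thinning supplies neither.

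We prove three characterizations for models with positive densities on a connected open subset of $\R^d$, assuming no regularity of the folds or of their recombination. A Lipschitz model can be thinned into arbitrarily small folds exactly when it is an exponential family of order at most $d$ with an infinitely divisible sufficient statistic. For $K>d$, a smooth model can be thinned into $K$ equal folds exactly when it is an exponential family of order at most $d$ and the law of its sufficient statistic has a $K$th convolution root. This threshold is sharp. Finally, for analytic models on the line we determine when two arbitrary folds are possible. Here the belief fails, through exactly one further class of periodic models. It follows, for instance, that no function thins a Cauchy, Student or logistic observation.
\end{abstract}

\section{Introduction}

Sample splitting \cite{Cox} is the standard way to obtain independent data for fitting and for validation. It is unavailable when there is a single observation. Data thinning \cite{Neufeld,D1}, which builds on the randomized decompositions of \cite{RY,Leiner}, removes this restriction. From an observation $X\sim P_\theta$ one draws folds $Y_1,\ldots,Y_K$ by a rule that does not involve $\theta$. The folds are independent under every $\theta$, and together they retain all the information in $X$.

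Which models can be thinned? Dharamshi et al.\ \cite{D1} thin many exponential families, some families whose support moves with the parameter, and independent samples. Appealing to the theorem of Darmois, Koopman and Pitman, they write: ``we believe our examples are representative of the full range of cases to which this approach can be applied.'' To our knowledge no general converse has been proved. The known necessary conditions either assume that the model is already an exponential family or treat one model at a time. For the Cauchy family, \cite{D1} excludes only thinning by addition.

Our approach comes from Bayesian nonparametrics. Finn and Kulis \cite{FK} proposed to extend Hjort's construction of the beta process \cite{Hjort} by forming the triangular array of small increments from a \emph{sufficient statistic}, in place of the variable itself, and then passing to a L\'evy measure. They start from an exponential family. We use the idea in the opposite direction. Every model has a sufficient statistic, its log-likelihood ratio, and finer and finer thinnings turn this statistic into just such an array. We show that the resulting L\'evy measure forces the model to be an exponential family.

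In this paper we characterize the models that admit (i) thinnings into arbitrarily small folds, (ii) a thinning into more equal folds than the dimension of the observation, and (iii) on the line, any nontrivial thinning. Theorems 1 and 2 treat (i) and (ii) and confirm the belief of \cite{D1}. Theorem 3 treats (iii), where the belief needs a correction. The regularity hypotheses fall on the model alone.

\section{Statistical Preliminaries}

We first fix the models under study. We then define thinning and translate it into a statement about sums, and finally collect the facts from analysis that we need.

\subsection{Exponential families}

A \emph{model} is a family $\{P_\theta\}_{\theta\in\Theta}$ of laws with Lebesgue densities $p_\theta>0$ on a connected open set $U\subset\R^d$. The set $\Theta$ is arbitrary. Supports that move with $\theta$ are treated in Section 5.4. Fix a reference parameter, written $0$, and put
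\[
\ell_\theta=\log(p_\theta/p_0).
\]
The model is \emph{Lipschitz} if every $\ell_\theta$ is locally Lipschitz. It is \emph{smooth} if, in addition, every $\ell_\theta$ is $C^\infty$ outside a relatively closed null set, which may depend on $\theta$. Thus the Laplace location family is smooth. Probabilities are computed under the parameter $0$ unless we say otherwise.

The model is an \emph{exponential family of order $k$} if the $\ell_\theta$ span a space of dimension $k$ modulo constants. In that case
\[
\ell_\theta(x)=\langle\eta(\theta),T(x)\rangle-A(\eta(\theta)),\qquad A(\eta)=\log\mathbb{E}\,e^{\langle\eta,T(X)\rangle},
\]
and we may take $T=(\ell_{\theta_1},\ldots,\ell_{\theta_k})$ for suitable $\theta_j$. We write $H$ for the law of $T(X)$. It is unique up to an invertible affine map, which affects none of the properties considered below.

\subsection{Data thinning}

\begin{Definition}
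A \emph{thinning} is a Markov kernel, not depending on $\theta$, that generates from $X$ folds $Y_1,\ldots,Y_K$ in arbitrary measurable spaces, such that
\begin{enumerate}
\item the folds are independent under every $\theta$;
\item some sufficient statistic of $X$ equals a fixed measurable function of the folds, almost surely under every $\theta$.
\end{enumerate}
\end{Definition}

This covers both the direct and the indirect thinning of \cite{D1}. Let $Q_{i,\theta}$ be the law of $Y_i$. A fold is \emph{informative} if its law depends on $\theta$. The folds are \emph{equal} if $Q_{i,\theta}$ does not depend on $i$. An \emph{infinitesimal thinning} is a sequence of thinnings $(Y_{n,i})_{i\le K_n}$, not necessarily with equal folds, such that
\[
\max_i\|Q_{n,i,\theta}-Q_{n,i,0}\|_{TV}\longrightarrow0\quad\text{for every }\theta.
\]

The next two lemmas are standard. The second is the construction of \cite[Theorem 2 and Remark 3]{D1}.

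\begin{Lemma}\label{add}
For a thinning, put $\xi_{i,\theta}=\log\frac{dQ_{i,\theta}}{dQ_{i,0}}(Y_i)$. Then $\ell_\theta(X)=\sum_i\xi_{i,\theta}$ almost surely.
\end{Lemma}

\begin{proof}
The likelihood ratio of $(X,Y_1,\ldots,Y_K)$ is $e^{\ell_\theta(X)}$. By the factorization theorem it is a function of the sufficient statistic, hence of the folds. It is therefore also the likelihood ratio of the folds, which is a product by independence.
\end{proof}

\begin{Lemma}\label{conv}
Suppose the model is an exponential family and $H=H_1*\cdots*H_K$. Draw the folds from $H_1\otimes\cdots\otimes H_K$ conditioned to have sum $T(X)$. This is a thinning, and $Q_{i,\theta}(dy)\propto e^{\langle\eta(\theta),y\rangle}H_i(dy)$.
\end{Lemma}

\begin{proof}
Under $0$ the folds have the product law. Under $\theta$ this law is multiplied by $\exp\{\langle\eta(\theta),\sum_iY_i\rangle-A(\eta(\theta))\}$, which factorizes.
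\end{proof}

\subsection{Differentiability and dimension}

The first fact gives a tangent space to an arbitrary measure.

\begin{Lemma}\label{AM}
Let $\lambda$ be a probability measure on $\R^N$. There are a Borel map $s\mapsto V(s)$ into the linear subspaces of $\R^N$ and a Lipschitz function $f$ on $\R^N$ such that:
\begin{enumerate}
\item[(a)] each Lipschitz function is differentiable along $V(s)$ at $\lambda$-almost every $s$;
\item[(b)] for $\lambda$-almost every $s$, the function $f$ has no derivative at $s$ in any direction outside $V(s)$;
\item[(c)] if $\lambda$ is singular, then $V(s)\ne\R^N$ for $\lambda$-almost every $s$.
\end{enumerate}
\end{Lemma}

Parts (a) and (b) are Theorem 1.1 of Alberti and Marchese \cite{AM}. De Philippis and Rindler \cite[Theorem 1.14]{DPR} proved that a Radon measure for which every Lipschitz function is differentiable almost everywhere is absolutely continuous. Applying this to the restriction of $\lambda$ to $\{V=\R^N\}$ gives (c).

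The second fact is the $C^\infty$ case of Yomdin's quantitative Sard theorem \cite{Yomdin}, \cite[Chapter 9]{YC}, whose bound for $C^m$ maps is $j+(d-j)/m$.

\begin{Lemma}\label{Sard}
Let $\ell$ be a $C^\infty$ map from an open subset of $\R^d$ to $\R^N$. If $D\ell$ has rank at most $j$ on a compact set $C$, then $\ell(C)$ has upper box dimension at most $j$.
\end{Lemma}

The third fact is elementary.

\begin{Lemma}\label{const}
A locally Lipschitz map on a connected open set that takes only countably many values outside a null set is constant.
\end{Lemma}

\begin{proof}
Its derivative vanishes almost everywhere on each level set, hence almost everywhere.
\end{proof}

\section{Sufficient statistics construction of an infinitesimal thinning}

We begin by explaining how a thinning produces an array of Hjort's type. We then state and prove the first theorem and examine its hypotheses.

\subsection{From Hjort's array to thinning}

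Hjort \cite{Hjort} obtains the beta process by summing many small independent variables, one for each cell of a partition. Finn and Kulis \cite{FK} sum sufficient statistics instead, so that the natural parameter enters the L\'evy measure through an exponential factor. We borrow this idea but use none of their theorems. In particular, they multiply each summand by the mass of its cell, whereas in the construction below the mass multiplies the log-normalizer $A$.

Choose parameters $\theta_1,\ldots,\theta_N$ and put
\begin{equation}\label{setup}
\ell=(\ell_{\theta_1},\ldots,\ell_{\theta_N}):U\to\R^N,\qquad \lambda=\text{the law of }\ell(X).
\end{equation}
By Lemma \ref{add}, a thinning writes $\ell(X)$ as a sum of independent vectors $\xi_i=(\xi_{i,\theta_j})_{j\le N}$. If there are $K$ equal folds, then $\lambda=\mu^{*K}$ for some law $\mu$. For an infinitesimal thinning we have $\max_i\mathbb{E}|e^{\xi_{n,i,\theta}}-1|\to0$. The vectors then form a null array, and $\lambda$ is infinitely divisible by Khinchin's theorem \cite[Theorem 9.3]{Sato}. This much is familiar from the theory of infinitely divisible experiments \cite{LeCam,JMS}.

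The further constraint in our problem is that $\lambda$ lives on the surface $\ell(U)$, of dimension at most $d$. The model is an exponential family of order at most $d$ exactly when each such surface lies in an affine subspace of dimension at most $d$. We must therefore show that divisibility makes the surface flat.

\subsection{The characterization for Lipschitz models}

\begin{Theorem}
For a Lipschitz model on $U\subset\R^d$ the following are equivalent:
\begin{enumerate}
\item it has an infinitesimal thinning;
\item it has a thinning into $K$ equal folds for every $K$;
\item it is an exponential family of order at most $d$, and $H$ is infinitely divisible.
\end{enumerate}
\end{Theorem}

\begin{proof}[Proof and Construction]
Assume 3, and apply Lemma \ref{conv} with $n$ copies of the $n$th convolution root of $H$. This gives 2. With $\eta=\eta(\theta)$, the Hellinger affinity between $Q_{n,i,\theta}$ and $Q_{n,i,0}$ is $\exp\{(A(\eta/2)-A(\eta)/2)/n\}$. It tends to one, which gives 1.

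Now assume 1 or 2, and take $N=d+1$ in \eqref{setup}. The law $\lambda$ is infinitely divisible. It is also singular, since a locally Lipschitz image of $U$ is a null set in $\R^{d+1}$. Take $V$ and $f$ from Lemma \ref{AM}, and let $k\le d$ be the essential supremum of $\dim V$.

\emph{Step 1: $V$ contains the tangent directions of the model.} At almost every $x$ both $\ell$ and $f\circ\ell$ are differentiable. For such $x$ and any $w\in\R^d$,
\[
f\big(\ell(x)+hD\ell(x)w\big)=f\big(\ell(x+hw)\big)+o(h),
\]
so $f$ has a derivative at $\ell(x)$ in the direction $D\ell(x)w$. Since $P_0$ is equivalent to Lebesgue measure on $U$, Lemma \ref{AM}(b) gives
\begin{equation}\label{range}
\operatorname{range}D\ell(x)\subset V(\ell(x))\quad\text{for almost every }x.
\end{equation}

\emph{Step 2: admissible shifts can only enlarge $V$.} Let $\kappa$ be a law with $\lambda*\kappa\ll\lambda$. We claim that
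\begin{equation}\label{mono}
V(s)\subset V(s+u)\quad\text{for }\lambda\otimes\kappa\text{-almost every }(s,u).
\end{equation}
Let $B$ be a Borel set of full $\lambda$-measure on which Lemma \ref{AM}(b) holds. For fixed $u$, apply Lemma \ref{AM}(a) to $f(\cdot+u)$. It shows that for $\lambda$-almost every $s$, the condition $s+u\in B$ implies $V(s)\subset V(s+u)$. Since $(\lambda*\kappa)(B)=1$, Fubini's theorem gives \eqref{mono}.

\emph{Step 3: the L\'evy measure supplies admissible shifts.} Realize $S\sim\lambda$ by the L\'evy--It\^o decomposition, and write $S=W_n+R_n$. Here $W_n$ is the centered Gaussian part plus the uncompensated sum of the jumps larger than $1/n$, and $R_n$ is the independent remainder. Let $\kappa_n$ be the law of $W_n$. Doubling a Gaussian covariance or a finite L\'evy measure gives an equivalent law. Hence $\kappa_n*\kappa_n\ll\kappa_n$, and so $\lambda*\kappa_n\ll\lambda$.

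Let $W_n'\sim\kappa_n$ be independent of everything else, and put $S_n'=W_n'+R_n$. Both $(S,W_n')$ and $(S_n',W_n)$ have law $\lambda\otimes\kappa_n$. By \eqref{mono}, the space $V(W_n+W_n'+R_n)$ contains both $V(S)$ and $V(S_n')$. Its dimension is at most $k$, because $\lambda*\kappa_n\ll\lambda$. If $\Pi(s)$ denotes the orthogonal projection onto $V(s)$, this says that
\begin{equation}\label{rank}
\operatorname{rank}\big(\Pi(S)+\Pi(S_n')\big)\le k\quad\text{almost surely.}
\end{equation}

\emph{Step 4: passage to the limit.} Put $\varphi_n(w)=\mathbb{E}\,\Pi(w+R_n)$. Then $\varphi_n(W_n)$ is the conditional expectation of $\Pi(S)$ given the Gaussian part and the jumps larger than $1/n$. The Gaussian part and all the jumps determine $S$. By martingale convergence,
\[
\mathbb{E}\|\Pi(S_n')-\varphi_n(W_n')\|=\mathbb{E}\|\Pi(S)-\varphi_n(W_n)\|\longrightarrow0 .
\]
As $W_n$ and $W_n'$ are independent, $(\Pi(S),\Pi(S_n'))$ converges in law to a pair of independent copies of $\Pi(S)$. The condition \eqref{rank} is closed, so
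\[
\dim\big(V(s)+V(s')\big)\le k\quad\text{for }\lambda\otimes\lambda\text{-almost every }(s,s').
\]
By Fubini's theorem there is an $s'$ with $\dim V(s')=k$ such that $V(s)\subset V(s')$ for almost every $s$.

Choose $v\ne0$ orthogonal to $V(s')$. By \eqref{range}, the locally Lipschitz function $\langle v,\ell\rangle$ has zero gradient almost everywhere, so it is constant. Thus any $d+1$ of the $\ell_\theta$ are dependent modulo constants, and the model is an exponential family of order at most $d$. Since $T$ is itself a vector of the form \eqref{setup}, its law $H$ is infinitely divisible.
\end{proof}

The folds constructed here are increments of one process. Let $(L_t)_{0\le t\le1}$ be a L\'evy process with $L_1\sim H$ and L\'evy measure $\nu$, and draw its path conditionally on $L_1=T(X)$. Under $\theta$ the law of the path is exponentially tilted, so the path is a L\'evy process with L\'evy measure
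\begin{equation}\label{levy}
e^{\langle\eta(\theta),u\rangle}\nu(du).
\end{equation}

The Lipschitz condition cannot be weakened to continuity. Let $c$ be the Cantor staircase, extended to $\R$ by $c(x+1)=c(x)+1$. Let $g:\R\to\R^2$ be affine between consecutive half-integers, with $g(\mathbb{Z}+\frac12)=\mathbb{Q}^2$. Then $T=g\circ c$ is continuous, lies in $\mathbb{Q}^2$ almost everywhere, and takes each value in $\mathbb{Q}^2$ on some interval. We can therefore choose $p_0>0$ so that $T(X)$ has a compound Poisson law with bounded jumps that charges every point of $\mathbb{Q}^2$. The exponential family generated by $T$ has an infinitesimal thinning, although its order is two and $d=1$.

\section{Thinning into finitely many folds}

We first review what is known for a fixed number of folds. We then treat equal folds in any dimension, and arbitrary folds on the line.

\subsection{Known results and their assumptions}

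For natural exponential families, \cite[Theorems 2 and 3]{D1} shows that thinning amounts to factoring $H$ under convolution. This excludes the Bernoulli family \cite{D1} and a single multivariate Gaussian with unknown covariance \cite{D2}. It says nothing about other models.

The Darmois--Koopman--Pitman theorem concerns a sample of size $K$ with a sufficient statistic of dimension less than $K$. Its classical forms and refinements \cite{Koopman,BM,BNP,Hipp} assume that the sample has Lebesgue densities and that the statistic is regular. For example, Hipp \cite{Hipp} requires a locally Lipschitz statistic. Some such condition is needed there, since a continuous real function of $K$ real variables can be one-to-one outside a null set \cite{Denny}.

In thinning, the folds play the role of the sample and $X$ plays the role of the statistic. We know the law of $X$, but the folds and their recombination are the unknowns. The law $\mu$ in $\lambda=\mu^{*K}$ may be singular and carried by a fractal set, and no L\'evy measure is available. The next lemma takes the place of the L\'evy measure. It says that a sum of more than $k$ terms does not need all of them to exceed dimension $k-1$.

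\begin{Lemma}\label{ent}
Let $\xi_1,\ldots,\xi_K$ be independent vectors in $\R^N$ with sum $S$, and let $1\le k<K$. Let $G$ be a Borel set such that $\mathbb{P}(S\in G\cap B)\le C\delta^k$ for every ball $B$ of radius $\delta$ and every $\delta>0$. Let $C_1,\ldots,C_K$ be compact sets of upper box dimension at most $k-1$. Then the event
\[
E=\{S\in G\text{ and }S-\xi_i\in C_i\text{ for every }i\}
\]
has probability zero.
\end{Lemma}

\begin{proof}
We use a known inequality for the Shannon entropy of a sum $\zeta$ of independent finitely valued vectors $\zeta_i$ (see \cite{MMT}):
\begin{equation}\label{han}
(K-1)\Ent(\zeta)\le\sum_i\Ent(\zeta-\zeta_i).
\end{equation}
Indeed, $\Ent(\zeta)-\Ent(\zeta-\zeta_i)$ is the mutual information of $\zeta_i$ and $\zeta$. By data processing it is at most $\Ent(\zeta_1+\cdots+\zeta_i)-\Ent(\zeta_1+\cdots+\zeta_{i-1})$, and these bounds add up to $\Ent(\zeta)$.

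Suppose $\mathbb{P}(E)>0$ and fix $0<\varepsilon<1$. By martingale convergence there are dyadic cubes $D_i$ such that $E$ has conditional probability at least $1-\varepsilon$ given that $\xi_i\in D_i$ for all $i$. Work under this conditional law. The $\xi_i$ remain independent, and the bound on balls holds with another constant.

Put $\zeta_i=\lfloor n\xi_i\rfloor$, coordinatewise. Then $\mathbb{P}(E,\,\zeta=z)=O(n^{-k})$ uniformly in $z$, so
\[
\Ent(\zeta)\ge\mathbb{P}(E)\Ent(\zeta\mid E)\ge(1-\varepsilon)k\log n-O(1).
\]
The vector $\zeta-\zeta_i$ takes at most $n^{k-1+o(1)}$ values on $E$, and $O(n^N)$ values altogether. Hence
\[
\Ent(\zeta-\zeta_i)\le(k-1+\varepsilon N+o(1))\log n .
\]
Insert both bounds in \eqref{han}, and let $n\to\infty$ and then $\varepsilon\to0$. We obtain $(K-1)k\le K(k-1)$, that is, $K\le k$. This is a contradiction.
\end{proof}

\subsection{Equal folds}

\begin{Theorem}
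Let $K>d$. A smooth model on $U\subset\R^d$ has a thinning into $K$ equal folds if and only if it is an exponential family of order at most $d$ and $H$ is the $K$th convolution power of a probability measure.
\end{Theorem}

\begin{proof}
Sufficiency is Lemma \ref{conv}. For necessity take any $\ell$ as in \eqref{setup}. Then $S=\ell(X)=\xi_1+\cdots+\xi_K$, where the $\xi_i$ are independent with a common law $\mu$. Let $U'\subset U$ be an open set of full measure on which $\ell$ is $C^\infty$, and let $k\le d$ be the largest rank of $D\ell$ on $U'$.

We show that $\ell(U)$ lies in an affine subspace of dimension $k$. This bounds the order by $d$, and the choice $\ell=T$ then gives the assertion about $H$. If $k=0$, then $\ell$ is constant, so assume $k\ge1$.

Call a set \emph{small} if it is contained in a countable union of compact sets of upper box dimension at most $k-1$. Translates and countable unions of small sets are small. We shall use the following observation twice.
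\begin{quote}
($*$) If $M,M'$ are smooth $k$-dimensional submanifolds of $\R^N$, then the points of $M\cap M'$ where their tangent spaces differ form a small set.
\end{quote}
Near such a point some smooth function vanishes on $M'$ and has nonzero differential along $M$. So $M\cap M'$ lies locally in a manifold of dimension $k-1$, and ($*$) follows by taking a countable cover.

\emph{Step 1: the $k$-dimensional part of $\lambda$.} Let $\Omega\subset U'$ be the nonempty open set where the rank is $k$. By the constant rank theorem, $\Omega$ is a countable union of open sets on each of which $\ell$ is a submersion onto a $k$-dimensional submanifold $M_j$. By Lemma \ref{Sard} and ($*$), there is a small Borel set $Z$ that contains $\ell(U'\setminus\Omega)$ and every point where two of the $M_j$ meet with different tangent spaces.

Put $G=\ell(\Omega)\setminus Z$. Then $\lambda(G\cup Z)=1$. Each $s\in G$ has a well defined tangent space $V(s)$, which is Borel in $s$ and equals the range of $D\ell(x)$ whenever $x\in\Omega$ and $\ell(x)=s$.

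Exhaust $\Omega$ by increasing compact sets, and let $\Omega_m$ be the part of the $m$th set where $p_0\le m$. Let $\lambda_m$ be the image under $\ell$ of the restriction of $P_0$ to $\Omega_m$. Since the rank is $k$ there, $\lambda_m(B)\le c_m\delta^k$ for all balls $B$ of radius $\delta$. This has two consequences.

First, $\lambda_m(Z)=0$. Thus $\ell(x)\in G$ for almost every $x\in\Omega$, and $\lambda(G)>0$. Second, the sets $G_m=\{d\lambda_m/d\lambda\ge\frac12\}$ satisfy $\lambda(G_m\cap B)\le2c_m\delta^k$. They cover almost all of $G$, because $d\lambda_m/d\lambda$ increases to one almost everywhere outside $Z$.

\emph{Step 2: one fold can be left out.} Let $\rho=\mu^{*(K-1)}$. Choose a small Borel set of largest $\rho$-measure, and let $F$ be its complement. The restriction of $\rho$ to $F$ vanishes on all small sets. Lemma \ref{ent}, applied countably many times with the sets $G_m$, shows that
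\begin{equation}\label{drop}
\text{almost surely on }\{S\in G\},\quad S-\xi_i\in F\text{ for some }i .
\end{equation}
In particular $\rho(F)>0$.

For fixed $a$ the set $Z-a$ is small. Since $\rho*\mu=\lambda$, it follows that $y+a\in G$ for $\rho\otimes\mu$-almost every $(y,a)$ with $y\in F$. For fixed $a,a'$, apply ($*$) to the manifolds $M_i-a$ and $M_j-a'$. It shows that the points $y$ with $y+a,\,y+a'\in G$ and $V(y+a)\ne V(y+a')$ form a small set. By Fubini's theorem there is a measurable map $\tau$ on $F$ such that
\begin{equation}\label{tau}
y+a\in G\ \text{ and }\ V(y+a)=\tau(y)\quad\text{for $\rho\otimes\mu$-almost every }(y,a)\in F\times\R^N .
\end{equation}

\emph{Step 3: $\tau$ takes countably many values outside a null set.} Otherwise there is a set $F'\subset F$ with $\rho(F')>0$ on which the distribution of $\tau$ has no atoms. Draw independent vectors $a_i^0,a_i^1\sim\mu$ for $1\le i\le K-1$, and put
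\[
y_\omega=\sum_i a_i^{\omega_i},\qquad\omega\in\{0,1\}^{K-1}.
\]
Applying the Cauchy--Schwarz inequality once in each coordinate gives
\[
\mathbb{P}(y_\omega\in F'\text{ for all }\omega)\ge\rho(F')^{2^{K-1}}>0 .
\]
Suppose $\omega$ and $\omega'$ differ only in coordinate $i$, with $\omega_i=0$. The pairs $(y_\omega,a_i^1)$ and $(y_{\omega'},a_i^0)$ both have law $\rho\otimes\mu$, and they have the same sum. By \eqref{tau}, $\tau(y_\omega)=\tau(y_{\omega'})$ almost surely on the event above.

Moving along edges of the cube, we find that with positive probability $y_{0\cdots0}$ and $y_{1\cdots1}$ lie in $F'$ and give the same value of $\tau$. These two vectors are independent, so this contradicts the absence of atoms.

\emph{Step 4: flatness.} By \eqref{drop}, \eqref{tau} and Step 3, $V$ takes countably many values on $G$ outside a $\lambda$-null set. Hence the orthogonal projection onto the range of $D\ell(x)$, a smooth function on $\Omega$, takes countably many values outside a Lebesgue null set. By Lemma \ref{const} it is constant on each component of $\Omega$. So $\ell$ maps each component into a translate of the corresponding range. It follows that for any subspace $V_0$ the set $\{s\in G:V(s)=V_0\}$ lies in countably many translates of $V_0$.

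Fix $y\in F$ such that \eqref{tau} holds for $\mu$-almost every $a$, and put $V_0=\tau(y)$. Then $\mu$ is carried by countably many translates of $V_0$. The same is therefore true of $\lambda=\mu^{*K}$. Apply Lemma \ref{const}, now on all of $U$, to the composition of $\ell$ with the quotient map $\R^N\to\R^N/V_0$. It shows that $\ell(U)$ lies in a single translate of $V_0$.
\end{proof}

The condition $K>d$ is sharp. A sample of size $d$ from any model on the line splits into $d$ equal folds. Theorem 2 says that, for a smooth model that is not an exponential family, no randomization produces more.

\subsection{Two arbitrary folds on the line}

Any thinning with at least two informative folds can be merged into a thinning with two folds, both informative. The next theorem therefore decides whether a model has any nontrivial thinning.

\begin{Theorem}
Let $U$ be an interval. Assume that each $\ell_\theta$ is real analytic, and that for each $x$ there is a $\theta$ with $\ell_\theta'(x)\ne0$. The model has a thinning into two informative folds if and only if one of the following holds:
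\begin{enumerate}
\item it is an exponential family of order one, and $H$ is a convolution of two nondegenerate laws;
\item there are a $C^1$ function $t$ with $t'>0$, a function $\eta\not\equiv0$, and functions $g_\theta$ of period one such that
\begin{equation}\label{helix}
\ell_\theta(x)=\eta(\theta)\,t(x)+g_\theta(t(x)),
\end{equation}
and $t(X)$ has the law of a sum $W+M$ of independent variables, with $M$ integer valued and nondegenerate.
\end{enumerate}
\end{Theorem}

\begin{proof}
In case 1 use Lemma \ref{conv}. In case 2 draw $(W,M)$ conditionally on $W+M=t(X)$. By periodicity the likelihood ratio of this pair is $e^{\eta(\theta)W+g_\theta(W)}e^{\eta(\theta)M}$. So the two folds are independent under every $\theta$, and $M$ is informative. If $W$ were not informative, each $\ell_\theta(X)$ would be discrete. Each $\ell_\theta$ would then be constant by Lemma \ref{const}, contrary to the hypothesis.

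Conversely, suppose there is a thinning into two informative folds.

\emph{Step 1: the model as a curve.} Choose a sequence $\ell_j=\ell_{\theta_j}$ that is dense among the $\ell_\theta$ in the separable space $C^1(U)$. Include, for each fold, a parameter at which its law differs from its law at $0$. Choose $w_j>0$ such that $\sum_jw_j\ell_j'^2$ converges locally uniformly. This sum is positive. Let $t$ be a primitive of its square root, and put
\[
J=t(U),\qquad\gamma=(\ell_j\circ t^{-1})_j:J\to\R^{\mathbb{N}}.
\]
Call a curve on an open interval \emph{regular} if its coordinates are $C^1$, if $\sum_jw_j\gamma_j'^2=1$, and if on every interval where $\gamma_j'\ne0$ all coordinates are analytic functions of $\gamma_j$. Our curve is regular.

\emph{Step 2: intersections with translates.} For a regular curve on an interval $J$ and $\beta\in\R^{\mathbb{N}}$, put
\[
C_\beta=\{(r,s)\in J^2:\gamma(s)=\gamma(r)+\beta\}.
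\]
We claim that if $(r_0,s_0)\in J^2$ is an accumulation point of $C_\beta$ and $c=s_0-r_0$, then
\begin{equation}\label{period}
\gamma(r+c)=\gamma(r)+\beta\quad\text{whenever }r,\,r+c\in J .
\end{equation}

Choose $j,m$ with $\gamma_j'(s_0)\ne0$ and $\gamma_m'(r_0)\ne0$. Near $(r_0,s_0)$ the set $C_\beta$ lies on the graph of the $C^1$ function $\sigma=\gamma_j^{-1}\circ(\gamma_j+\beta_j)$, where the inverse is taken near $s_0$. On a fixed interval around $r_0$, each function $\gamma_i\circ\sigma-\gamma_i-\beta_i$ is analytic in the variable $\gamma_m$. Its zeros accumulate at $r_0$, so it vanishes. The unit speed condition now gives $|\sigma'|=1$.

Thus near each of its accumulation points $C_\beta$ is exactly a line segment of slope $\pm1$. Since $C_\beta$ is closed in $J^2$, the segment extends across all of $J^2$. A line of slope $-1$ would meet the diagonal inside $J^2$, and differentiation there would give $\gamma'=0$. So the slope is $1$, which proves \eqref{period}.

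\emph{Step 3: one fold consists of periods.} By Lemma \ref{add}, $\gamma(t(X))=\xi_1+\xi_2$ for independent nondegenerate $\xi_1,\xi_2\in\R^{\mathbb{N}}$. The sum has no atoms, since $\gamma$ is locally injective. So one summand, say $\xi_1$, has no atoms. Let $B$ be the set of $b$ for which $\xi_1+b\in\gamma(J)$ almost surely. Then $\xi_2\in B$ almost surely. For $b,b'\in B$ the set $C_{b'-b}$ is uncountable, so it has an accumulation point in $J^2$.

Taking $b\ne b'$, we obtain \eqref{period} with $0<|c|<|J|$ and a nonzero translation. Use this identity to extend $\gamma$ to a regular curve on $\R$. Let $\Lambda$ be the set of real $c$ for which $\gamma(\cdot+c)-\gamma(\cdot)$ is constant. It is a closed subgroup of $\R$ other than $\{0\}$.

Suppose $\Lambda=\R$. Then $\gamma$ is affine, and by density the model is an exponential family of order one. The sum $\xi_1+\xi_2$ lies on a line, so each independent summand lies on a parallel line. This is case 1.

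Otherwise rescale $t$, and the weights with it, so that $\Lambda=\mathbb{Z}$. Then $\gamma(r+1)=\gamma(r)+\beta$ with $\beta\ne0$. This gives \eqref{helix} for the parameters $\theta_j$, and by density for all $\theta$. By Step 2 applied to the extended curve, every difference of two points of $B$ lies in $\mathbb{Z}\beta$. Hence $\xi_2=b+M\beta$ for a fixed $b$ and a nondegenerate integer variable $M$. Put $W=t(X)-M$, so that
\[
\gamma(W)=\xi_1+b .
\]
An accumulation point of $C_0$ off the diagonal would give a nonzero element of $\Lambda$ with zero translation, which is impossible. So $\gamma$ is injective outside a countable set. The variable $W$ avoids that set almost surely, since $t(X)$ has no atoms. Thus $W$ is a measurable function of $\xi_1$ and is independent of $M$. This is case 2.
\end{proof}

Both cases produce two distinct points with parallel tangents. In case 1 any two points will do, and in case 2 we take $t(x')=t(x)+1$. This gives a test that is easy to apply.

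\begin{Corollary}\label{test}
Under the hypotheses of Theorem 3, suppose that the vectors $(\ell_\theta'(x))_{\theta\in\Theta}$ at distinct points $x$ are never proportional. Then no thinning has two informative folds.
\end{Corollary}

\section{Examples}

We first apply the theorems to standard exponential families and to location families. We then exhibit a periodic model, and finally allow the support to move.

\subsection{The beta, gamma and Pareto families}

Consider $\mathrm{Beta}(\theta,b)$ with $b$ known, the gamma family with known shape $a$ and rate $\theta$, and the Pareto family with index $\theta$ on $(1,\infty)$. The sufficient statistics $-\log X$, $X$ and $\log X$ are infinitely divisible. The measures \eqref{levy} have the classical densities
\[
e^{-\theta u}\frac{1-e^{-bu}}{u(1-e^{-u})},\qquad e^{-\theta u}\frac{a}{u},\qquad e^{-\theta u}\frac1u\qquad(u>0).
\]
So all three families have infinitesimal thinnings, in agreement with the finite thinnings of \cite{D1}.

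Now let both parameters of the beta or gamma family be unknown. The derivatives of the sufficient statistics are $(1/x,-1/(1-x))$ and $(1/x,1)$ respectively. In neither case are they proportional at two distinct points. By Corollary \ref{test}, these families have no nontrivial thinning. The construction of \cite{FK} uses one sufficient statistic at a time. For thinning a real observation into equal folds, Theorem 2 shows that this restriction is unavoidable.

\subsection{Location families}

Let $p_\theta(x)=p(x-\theta)$ with $p$ positive and analytic on $\R$, and put $\psi=(\log p)'$. Then $\ell_\theta'(x)=\psi(x-\theta)-\psi(x)$. The function $\psi$ is not constant, so Theorem 3 applies. If the tangents at $x$ and $x+\delta$ are proportional, with $\delta\neq0$, then differentiation in $\theta$ gives
\[
\psi'(y+\delta)=c\,\psi'(y)\quad\text{for all }y,
\]
with $c\ne0$. This is impossible when $\psi'$ tends to zero at both $+\infty$ and $-\infty$.

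Hence the Cauchy, Student and logistic location families have no nontrivial thinning, by any function. The same holds when the scale is also unknown, because proportional tangents for the larger model would be proportional for the location submodel.

For an arbitrary smooth location family on $\R$, two equal folds force an exponential family of order one by Theorem 2. Such a family is normal or is the law of an affine function of the logarithm of a gamma variable \cite{Ferguson}. Both types have infinitesimal thinnings.

\subsection{A periodic model}

Let $\phi$ be the standard normal density, and for $|\theta|<1$ let
\[
p_\theta(x)\propto\big(\phi(x)+\phi(x-1)\big)\,e^{\theta x}\,(1+\theta\cos2\pi x).
\]
Given $X=x$, draw a Bernoulli variable $M$ with success probability $\phi(x-1)/(\phi(x)+\phi(x-1))$, and put $W=X-M$. By the proof of Theorem 3, $W$ and $M$ are independent under every $\theta$, and both are informative.

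This model has one real observation and a fixed support. It is not an exponential family of any finite order. Indeed, if the $\ell_\theta$ and the constants spanned a finite dimensional space, differentiation at $\theta=0$ would place $\cos^n2\pi x$ in that space for every $n\ge2$. So this thinning belongs to none of the classes in \cite{D1}.

\subsection{Supports that move with the parameter}

The uniform and shifted exponential families are thinned in \cite{D1} by a maximum and a minimum. Our results constrain such models too: wherever their supports overlap, they must be exponential families.

\begin{Corollary}
Let each $p_\theta$ be positive exactly on an open convex set $U_\theta\subset\R^d$, with $\log p_\theta$ locally Lipschitz there. Suppose that there is an infinitesimal thinning, or that each $\log p_\theta$ is $C^\infty$ on $U_\theta$ and there is a thinning into $K>d$ equal folds. Then whenever $U=U_{\theta_0}\cap\cdots\cap U_{\theta_N}$ is nonempty, the laws $P_{\theta_j}(\cdot\mid U)$ form an exponential family of order at most $d$.
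\end{Corollary}

\begin{proof}
Work under $\theta_0$. The proof of Lemma \ref{add}, with $(P_{\theta_0}+P_{\theta_j})/2$ as dominating measure, shows that $p_{\theta_j}(X)/p_{\theta_0}(X)$ is the product over $i$ of the likelihood ratios $L_{ij}$ of the folds. These may now vanish. Up to a null set,
\[
\{X\in U\}=\bigcap_i\{L_{ij}>0\text{ for all }j\}.
\]
Conditioning on this event leaves the vectors $(\log L_{ij})_j$ independent, and identically distributed if the folds are equal. The event has a fixed positive probability, so an infinitesimal thinning still gives a null array. These are the only properties of a thinning used in the proofs of Theorems 1 and 2.
\end{proof}

\section{Conclusion and future work}

Writing a thinning as an array of sufficient statistics turns its existence into a question about divisible laws on a surface. For small folds, and for more than $d$ equal folds, the surface must be flat. The additive construction of \cite{D1} then reaches every model in our classes that can be so thinned. For two unequal folds on the line, a curve that repeats under a translation is the one further possibility.

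Several questions remain. We have not classified thinnings into finitely many unequal folds when $d\ge2$, where exponential, periodic and sample splitting components can be combined. We do not know whether Theorem 2 holds for all Lipschitz models. Discrete observations need a different kind of statement, since a countable sample space can encode a Poisson vector of any dimension.

\begin{thebibliography}{99}

\bibitem{Cox} D.~R. Cox. A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62, 1975.

\bibitem{Neufeld} A.~Neufeld, A.~Dharamshi, L.~L. Gao and D.~Witten. Data thinning for convolution-closed distributions. \emph{J. Mach. Learn. Res.} 25, 2024.

\bibitem{D1} A.~Dharamshi, A.~Neufeld, K.~Motwani, L.~L. Gao, D.~Witten and J.~Bien. Generalized data thinning using sufficient statistics. \emph{J. Amer. Statist. Assoc.} 120, 2025. The quotation and numbering follow arXiv:2303.12931, version of June 2023.

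\bibitem{RY} D.~G. Rasines and G.~A. Young. Splitting strategies for post-selection inference. \emph{Biometrika} 110, 2023.

\bibitem{Leiner} J.~Leiner, B.~Duan, L.~Wasserman and A.~Ramdas. Data fission: splitting a single data point. arXiv:2112.11079.

\bibitem{FK} R.~Finn and B.~Kulis. A sufficient statistics construction of Bayesian nonparametric exponential family conjugate models. arXiv:1601.02257, 2016.

\bibitem{Hjort} N.~L. Hjort. Nonparametric Bayes estimators based on beta processes in models for life history data. \emph{Ann. Statist.} 18, 1990.

\bibitem{AM} G.~Alberti and A.~Marchese. On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. \emph{Geom. Funct. Anal.} 26, 2016.

\bibitem{DPR} G.~De Philippis and F.~Rindler. On the structure of $\mathcal{A}$-free measures and applications. \emph{Ann. of Math.} 184, 2016.

\bibitem{Yomdin} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264, 1983.

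\bibitem{YC} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.

\bibitem{Sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{LeCam} L.~Le Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.

\bibitem{JMS} A.~Janssen, H.~Milbrodt and H.~Strasser. \emph{Infinitely Divisible Statistical Experiments}. Lecture Notes in Statistics 27, Springer, 1985.

\bibitem{D2} A.~Dharamshi, A.~Neufeld, L.~L. Gao, J.~Bien and D.~Witten. Decomposing Gaussians with unknown covariance. arXiv:2409.11497, 2024.

\bibitem{Koopman} B.~O. Koopman. On distributions admitting a sufficient statistic. \emph{Trans. Amer. Math. Soc.} 39, 1936.

\bibitem{BM} E.~W. Barankin and A.~P. Maitra. Generalization of the Fisher--Darmois--Koopman--Pitman theorem on sufficient statistics. \emph{Sankhy\=a A} 25, 1963.

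\bibitem{BNP} O.~Barndorff-Nielsen and K.~Pedersen. Sufficient data reduction and exponential families. \emph{Math. Scand.} 22, 1968.

\bibitem{Hipp} C.~Hipp. Sufficient statistics and exponential families. \emph{Ann. Statist.} 2, 1974.

\bibitem{Denny} J.~L. Denny. A continuous real-valued function on $E^n$ almost everywhere 1--1. \emph{Fund. Math.} 55, 1964.

\bibitem{MMT} M.~Madiman, A.~W. Marcus and P.~Tetali. Entropy and set cardinality inequalities for partition-determined functions. \emph{Random Structures Algorithms} 40, 2012.

\bibitem{Ferguson} T.~S. Ferguson. Location and scale parameters in exponential families of distributions. \emph{Ann. Math. Statist.} 33, 1962.

\end{thebibliography}

\end{document}
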